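# Gradual Intervention in Markets of Softmax Q-Learners: Stable Implementation and a Minimum Speed

Claude

*Autonomous unpublished manuscript*

A platform whose sellers use pricing algorithms would like to lower prices gradually, without subsidies and without favoring any seller. We ask when it can. Identical memoryless softmax Q-learners, with noisy payoffs and a small learning rate $\alpha$, play an arbitrary finite symmetric game. The platform announces a schedule of anonymous, budget-balanced transfers. There are three results. First, with at least three sellers and three prices, every fully mixed price distribution can be made stable, possibly with large transfers. Starting near the corresponding fixed point, the market can be led along any smooth path of such distributions, over any sufficiently long horizon up to $e^{c/\alpha}$. Second, with two sellers or two prices and a discount factor close to one, the competitive price is surrounded by a band of distributions that no such rule can stabilize. Under schedules of bounded size and total variation, the longest horizon over which the market can closely follow a path across the band has order $\log(1/\alpha)$. In these markets intervention has a minimum speed. Third, in every market, sufficiently strong constant demand steering makes a nearly competitive outcome globally stable in the fluid limit.

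## 1. Introduction

Pricing algorithms that learn from their own profits can keep prices high without any agreement between sellers (Calvano et al. 2020). A platform can respond by moving demand toward cheaper offers. Because the algorithms learn from the payoffs that the platform alters, this response affects the stability of prices as well as their level.

Xie, Caldentey, and Haugh (2026) make this point for two sellers, two prices, and one steering parameter. Raising the parameter lowers cooperation but can trigger a Hopf bifurcation. For targets short of the bifurcation, they recommend a gradual rollout that lets the algorithms track a moving stable fixed point. This raises a design question. Is the instability a defect of one steering rule, or can no rule provide a stable route to competition?

We study this question for every finite symmetric game. The platform may use any rule that shares two properties with theirs: it treats sellers alike, and it only redistributes payoffs among them. Sellers use standard memoryless Q-learning with softmax exploration and common parameters. Time is measured in units of $1/\alpha$ periods, where $\alpha$ is the learning rate.

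With at least three sellers and three prices, a stable route always exists. The platform can charge a pair of sellers for their joint choice and rebate the charge to the others. This lets it redesign the feedback between the algorithms while leaving the fixed point in place. Every fully mixed outcome can be stabilized, and can be reached from any bounded set of initial Q-values by a schedule announced in advance. We place no cap on the size of the transfers.

With two sellers or two prices, and sufficiently patient algorithms, every symmetric route to nearly pure competition from sufficiently far away has an unstable stretch. In a duopoly the reason is an invariant: the trace of the linearized dynamics of seller disagreement depends on the outcome, but not on the rule that produces it. The market can still cross the unstable stretch, provided it does so before payoff noise is amplified. For schedules of bounded size and total variation, the time available is of order $\log(1/\alpha)$.

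The managerial implication is that the case for gradualism depends on market structure. In the first class of markets, a well-designed intervention can be exponentially slow. In the second, an orderly transition has a deadline.

Section 2 reviews earlier work, Section 3 presents the model, and Section 4 summarizes the results. Section 5 treats constant rules, Section 6 asks which outcomes can be stabilized, and Section 7 studies speed. Section 8 gives an example and Section 9 concludes. All proofs are in Appendix A.

## 2. Related Literature

The closest paper is Xie et al. (2026). We take from it the question of implementation speed, the steering rule that our class generalizes, and the use of the antisymmetric trace as a stability margin. Its policy map is a piecewise-linear approximation of softmax, whereas we use softmax itself. Its speed bound is a sufficient upper bound, derived in a normal-form approximation on the stable side of the bifurcation. Ours is a necessary lower bound, proved for the stochastic algorithm on paths that go further. The two are compatible.

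Banchio and Mantegazza (2022) show that memoryless algorithms can collude, and Johnson et al. (2023) study demand steering against pricing algorithms. Goll et al. (2025) examine the mean dynamics that we use and find that discounting produces oscillations in a Prisoner's Dilemma. Nisan and Zerah (2026) obtain competitive prices for learners that avoid dominated actions.

Several papers steer learners by other means. Zhang et al. (2024) pay no-regret agents from an outside budget. Leonardos and Piliouras (2022) vary exploration rates, and Toonsi and Shamma (2025) stabilize mixed equilibria by changing the learning rule. Healy and Mathevet (2012) design stable mechanisms by enlarging the message space. Wang (2022, 2023) assigns eigenvalues of replicator dynamics, in examples, through budget-balanced feedback that preserves the equilibrium. Our platform controls neither the algorithms nor their action sets.

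Three of our techniques have established sources. Balancing a budget through third parties is a device of Groves and Ledyard (1977). Stabilizing a linear system by a large rotation is due to Crauel et al. (2007), and we use a related matrix result of Damm and Faßbender (2020). Escape from unstable points under noise is studied by Pemantle (1990) and, with slowly varying parameters, by Berglund and Gentz (2006).

Our contribution is to identify the markets in which instability can be designed away, and to show that elsewhere it limits the duration of a rollout whichever rules are used.

## 3. Model Setup

There are $N\ge2$ sellers and $K\ge2$ prices, labeled $1,\dots,K$. We call price 1 *competitive*. A seller that charges $a$ while its rivals charge $\mathbf b=(b_1,\dots,b_{N-1})$ earns expected profit $u(a;\mathbf b)$. The function $u$ is symmetric in $\mathbf b$ and otherwise arbitrary. Let $\bar u=\max u-\min u$.

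Let $\mathcal P$ be the set of price distributions with full support. Write $W(p)$ for a seller's expected profit when all sellers draw independently from $p$.

### 3.1. Platform Intervention

A *rule* is a payoff adjustment $\phi(a;\mathbf b)$ that is common to all sellers, symmetric in $\mathbf b$, and budget balanced:
$$\sum_{i=1}^N\phi(a^i;\mathbf a^{-i})=0\qquad\text{for every price profile }\mathbf a.$$
For example, each $f\in\mathbb R^K$ defines a *bonus rule*
$$\phi[f](a;\mathbf b)=f_a-\frac1{N-1}\sum_j f_{b_j}.$$
We call $\phi^\delta=\phi[\delta e_1]$ *demand steering at level* $\delta$. For $N=K=2$ it is the intervention of Xie et al. (2026).

A *schedule* is a deterministic sequence of rules $(\phi_n)$. Its *size* is $\sup_n\|\phi_n\|_\infty$ and its *variation* is $\sum_n\|\phi_{n+1}-\phi_n\|_\infty$.

### 3.2. Learning Algorithms

Fix $\beta>0$ and $\gamma\in[0,1)$. In period $n$, seller $i$ holds values $Q^i_n\in\mathbb R^K$ and independently draws a price $a^i_n$ from
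$$\pi^i_n=\sigma(Q^i_n),\qquad \sigma_a(Q)=\frac{e^{\beta Q_a}}{\sum_b e^{\beta Q_b}}.$$
It updates only the value of that price, with learning rate $\alpha\in(0,1)$:
$$Q^i_{a,n+1}=Q^i_{a,n}+\alpha\,\mathbf 1\{a^i_n=a\}\Big[(u+\phi_n)(a;\mathbf a_n^{-i})+\zeta^i_n+\gamma\max_bQ^i_{b,n}-Q^i_{a,n}\Big].\tag{1}$$
The demand shocks $\zeta^i_n$ are i.i.d., bounded, and independent of the current and past price draws. They have mean zero and positive variance.

### 3.3. Fluid Approximation

Let $\mathbf Q=(Q^1,\dots,Q^N)$, and let $r^i_a$ be the expectation of $(u+\phi)(a;\cdot)$ under the rivals' policies. In time $t=\alpha n$, the fluid dynamics are $\dot{\mathbf Q}=\mathbb F(\mathbf Q,\phi)$, where
$$\mathbb F^i_a(\mathbf Q,\phi)=\pi^i_a\big(r^i_a+\gamma\max_bQ^i_b-Q^i_a\big).\tag{2}$$
For schedules of bounded size, every sufficiently large cube centered at the origin is invariant under both (1) and (2). On such a cube $\mathbb F$ is Lipschitz and
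$$\mathbf Q_{n+1}=\mathbf Q_n+\alpha\,\mathbb F(\mathbf Q_n,\phi_n)+\alpha\,\xi_{n+1},\tag{3}$$
where the $\xi_n$ are bounded martingale differences. Conditioning on the prices shows that their conditional covariance is at least $\operatorname{Var}(\zeta)\operatorname{diag}(\pi^i_a)$, so it is uniformly positive definite.

Suppose $\phi_n=\phi(\alpha n)$ for a bounded Lipschitz function $\phi(\cdot)$, and let $\mathbf Q(t)$ be a fluid solution. Doob's and Gronwall's inequalities give the standard estimate
$$\mathbb E\max_{\alpha n\le T}|\mathbf Q_n-\mathbf Q(\alpha n)|\le Ce^{CT}\big(|\mathbf Q_0-\mathbf Q(0)|+\sqrt\alpha\big).\tag{4}$$
Throughout, $c$ and $C$ denote positive constants that do not depend on $\alpha$ or $T$.

### 3.4. Defining a Gradual Transition

**Definition 1** *A* path *is a $C^2$ map $p:[0,1]\to\mathcal P$. The market* follows $p$ over horizon $T$ with tolerance $\rho$ *if $|\pi^i_n-p(\alpha n/T)|\le\rho$ for every seller $i$ and every $n\le T/\alpha$.*

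The definition refers only to the sellers' price distributions. The speed of the transition is $1/T$.

## 4. Roadmap of Analysis and Main Results

Section 5 shows that every $p\in\mathcal P$ is a fixed point of some rule, so the difficulty lies in stability. It also shows that strong demand steering works from all initial conditions in the fluid limit (Theorem 1). Sections 6 and 7 establish the following dichotomy.

| | $N\ge3$ and $K\ge3$ | $N=2$ or $K=2$, with $\gamma$ near one |
|---|---|---|
| Outcomes that can be stabilized | All of $\mathcal P$ (Proposition 1) | None in a band around the competitive price (Proposition 3) |
| Feasible horizons, with bounded size and variation and small tolerance | From a constant to $e^{c/\alpha}$, on every path (Theorem 2) | Up to order $\log(1/\alpha)$ and no longer, on every path meeting the band (Theorem 3, Proposition 4) |

## 5. Equilibrium and Stability with a Constant Rule

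### 5.1. Equilibria

For $p\in\mathcal P$, define
$$r_a(p)=W(p)+\frac1\beta\Big(\log p_a-\sum_bp_b\log p_b\Big),\qquad q_a(p)=r_a(p)+\frac{\gamma}{1-\gamma}\max_br_b(p),\tag{5}$$
and let $\mathbf q(p)=(q(p),\dots,q(p))$.

Given a rule, let $U_{ab}$ be a seller's expected adjusted payoff when it charges $a$, one specified rival charges $b$, and any other rivals draw from $p$. Put
$$D=\operatorname{diag}(p),\qquad B=\beta DU(D-pp^\top).$$
Note that $B\mathbf 1=0$.

**Lemma 1 (Symmetric fixed points)** *Let $p\in\mathcal P$.*

*(a) Under any rule, a symmetric fixed point with policy $p$ equals $\mathbf q(p)$. For every rule $\phi$ there is a vector $f(p)$, smooth in $p$, such that $\mathbf q(p)$ is a fixed point under $\phi+\phi[f(p)]$. This vector is zero if $\mathbf q(p)$ is already fixed under $\phi$.*

*(b) Suppose $\mathbf q(p)$ is a fixed point and $p$ has a unique mode $a^*$. The eigenvalues of the Jacobian are those of $A+(N-1)B$ and $A-B$, where $A=-D+\gamma\,p\,e_{a^*}^\top$.*

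The first matrix governs common movements of the sellers, and the second governs disagreements.

### 5.2. Global Stability Under Strong Steering

**Theorem 1 (Strong steering)** *For every $N,K\ge2$, $u$, $\beta$, and $\gamma$, there is $\delta_0$ such that for $\delta\ge\delta_0$ the fluid dynamics under $\phi^\delta$ have a globally asymptotically stable fixed point. It is symmetric, and each price other than the competitive one has probability at most $e^{-\beta(\delta-\bar u)}$.*

Persistent oscillations therefore disappear at high intervention levels. The difficulty in the proof is that a larger $\delta$ also strengthens the feedback between sellers, while the values of rarely used prices become almost frozen.

## 6. Stable Implementation

### 6.1. At Least Three Sellers and Three Prices

**Proposition 1 (Every outcome can be stabilized)** *Let $N,K\ge3$ and $p^\circ\in\mathcal P$. There are a neighborhood $\mathcal N$ of $p^\circ$, rules $\phi_p$ depending smoothly on $p\in\mathcal N$, a positive definite quadratic form $V$, and constants $c,\rho_1>0$ such that $\mathbf q(p)$ is a fixed point under $\phi_p$ and*
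$$\nabla V(\mathbf z)\cdot\mathbb F(\mathbf q(p)+\mathbf z,\phi_p)\le-cV(\mathbf z)\qquad\text{for }p\in\mathcal N,\ |\mathbf z|\le\rho_1.\tag{6}$$

The rule combines a bonus, which places the fixed point, with pairwise charges whose expectation at $p^\circ$ is zero. The third seller absorbs the charges. The third price gives the Q-value gaps a plane in which to rotate.

The proposition allows $p^\circ$ to have several modes, in which case $\mathbb F$ need not be differentiable. This matters because a path that changes the most frequent price must pass through a tie.

### 6.2. The Duopoly Index

**Definition 2** *A distribution $p\in\mathcal P$ with a unique mode is* forbidden *if, under every rule that makes $\mathbf q(p)$ a fixed point, the Jacobian there has an eigenvalue with positive real part.*

Let $\kappa(p)=1-\gamma\max_ap_a$. For $N=2$, define
$$\mathcal I(p)=\beta\sum_ap_a^2\big(W(p)-u(a;a)\big)+\sum_{a<b}p_ap_b(p_a-p_b)\log\frac{p_a}{p_b}.\tag{7}$$
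Neither quantity depends on the rule. We call a fixed point *linearly stable* if all its eigenvalues have negative real parts.

**Proposition 2 (Stable implementation in a duopoly)** *Let $N=2$, and let $p\in\mathcal P$ have a unique mode.*

*(a) Under every rule that makes $\mathbf q(p)$ a fixed point, $\operatorname{Tr}(A\pm B)=-\kappa(p)\mp\mathcal I(p)$. Hence $p$ is forbidden if $|\mathcal I(p)|>\kappa(p)$.*

*(b) If $K$ is odd and $|\mathcal I(p)|<\kappa(p)-(1-\gamma)/K$, some rule makes $\mathbf q(p)$ linearly stable. Consequently, for odd $K$, a stabilizing rule exists for each $\gamma\in[0,1)$ if and only if $|\mathcal I(p)|\le1-\max_ap_a$.*

*(c) If budget-balanced transfers may treat the two sellers differently, $\mathbf q(p)$ can be made linearly stable for every $K\ge2$.*

The obstruction thus needs both anonymity and budget balance. Part (c) removes it by giving up the first. An outside budget also removes it, since the platform could then make each seller's payoff independent of its rival's price.

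### 6.3. The Forbidden Band

**Proposition 3 (Forbidden band)** *Let $N=2$ or $K=2$. There is $\eta_0\in(0,1/4]$, depending only on $N$ and $\beta\bar u$, such that every $p\in\mathcal P$ with*
$$1-\gamma\le1-p_1\le\eta_0$$
*is forbidden. In particular, if $\gamma\ge1-\eta_0$, every path from $\{p_1\le1-\eta_0\}$ to $\{p_1\ge1-\eta_0\}$ contains a forbidden distribution.*

To see why, let $\eta=1-p_1$. Keeping the other prices this rare requires a payoff penalty of order $\log(1/\eta)$, which budget balance hands to the rivals. The resulting feedback has order $\eta\log(1/\eta)$, while the algorithms' own damping $\kappa$ is at most $2\eta$.

**Remark 1** *The discount factor need not be extreme. Let $N=2$ and suppose $u(1;b)+u(b;1)\ge2u(1;1)+\bar u/8$ for all $b\ne1$, so that one seller's departure from the competitive price raises joint profit. If $\gamma\ge0.95$, then every $p\in\mathcal P$ with $p_1=0.95$ is forbidden, for all $K$ and $\beta$.*

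## 7. Speed of Intervention

We now return to the stochastic algorithm (1).

### 7.1. Markets That Can Be Steered Slowly

**Theorem 2 (Gradual implementation)** *Let $N,K\ge3$ and let $p$ be a path. There is a piecewise Lipschitz family of rules $\phi(s)$, $s\in[0,1]$, with the following property. For every $\rho>0$ there are $c,T_0,\rho_1>0$ such that, if $\alpha$ is small, $T_0\le T\le e^{c/\alpha}$, and $|\mathbf Q_0-\mathbf q(p(0))|\le\rho_1$, then the schedule $\phi_n=\phi(s_n)$ with $s_n=\min\{\alpha n/T,1\}$ satisfies*
$$\mathbb P\Big(|\pi^i_n-p(s_n)|\le\rho\ \text{ for all }i\text{ and all }\alpha n\le e^{c/\alpha}\Big)\ge1-e^{-c/\alpha}.$$

The size and variation of this schedule are bounded independently of $\alpha$ and $T$. The rule may jump when it is introduced and at finitely many later times, but the jumps do not move the fixed point.

Combining Theorems 1 and 2 removes the need to know the Q-values that the market has inherited.

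**Corollary 1 (Steering from unknown initial values)** *Let $N,K\ge3$. Fix a bounded set of initial Q-values, a target $p\in\mathcal P$, and $\rho>0$. There are a bounded, piecewise Lipschitz, eventually constant family of rules $\phi(t)$ and constants $c,T_1>0$ with the following property. Under $\phi_n=\phi(\alpha n)$, from every initial value in the set, with probability $1-O(\sqrt\alpha)$ all policies are within $\rho$ of $p$ whenever $T_1\le\alpha n\le e^{c/\alpha}$.*

### 7.2. Markets with a Minimum Speed

**Theorem 3 (Minimum speed)** *Suppose the path $p$ contains a forbidden distribution. For every $L>0$ there are $\rho,c,C>0$ such that the following holds for all small $\alpha$. For every $T>0$, every initial state with $\|\mathbf Q_0\|_\infty\le L$, and every schedule of size at most $L$ and variation $\mathcal V$,*
$$\mathbb P\big(\text{the market follows }p\text{ over horizon }T\text{ with tolerance }\rho\big)\le\exp\Big(C(1+\mathcal V)-\frac{cT}{\log(1/\alpha)}\Big).$$

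The schedule may depend on $\alpha$, $T$, and the initial state. If its variation stays bounded, the probability of success tends to zero as soon as $T/\log(1/\alpha)\to\infty$. The next result shows that this order is exact.

**Proposition 4 (Fast crossing)** *For every $N,K\ge2$ and every path $p$ there are $L,c,C>0$ with the following property. If $1\le T\le c\log(1/\alpha)$, there is a schedule of bonus rules, with size and variation at most $L$, under which the market follows $p$ over horizon $T$ with tolerance $\rho$ with probability at least $1-C\alpha^{1/4}/\rho$. This holds for every $\rho>0$ and every initial state with $|\mathbf Q_0-\mathbf q(p(0))|\le\alpha^{1/3}$.*

## 8. Numerical Illustration

Consider the baseline Prisoner's Dilemma of Xie et al. (2026), with temptation payoff $3.1$, reward $2.1$, punishment $2.0$, and sucker payoff $1.8$. We set $\beta=2$, which matches the slope of their policy map, and raise the discount factor to $\gamma=0.9$. Let $x=p_2$ be the probability of cooperation. Under $\phi^\delta$, the symmetric fixed point solves $\log\frac{x}{1-x}=-1.6x-0.4-2\delta$.

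| Outcome | $x$ | $\mathcal I$ | $\kappa$ | Status |
|---|---|---|---|---|
| No intervention | 0.295 | 0.286 | 0.365 | stable |
| Intermediate | 0.100 | 0.291 | 0.190 | forbidden |
| $\delta=1.8$ | 0.017 | 0.097 | 0.116 | stable |

Stability in the first and last rows follows from Proposition 2(a) and the determinant formula (13), in which $|\lambda|\le0.4$ here. Both ends of the transition are stable, and both have nonnegative payoffs. Every path between them nevertheless passes through $x=0.1$, so Theorem 3 applies.

## 9. Conclusion

For identical softmax Q-learners, instability along the route to competition can be designed away whenever there are at least three sellers and three prices. With two sellers or two prices and patient algorithms, no anonymous budget-balanced rule removes it, and an orderly transition must be fast.

The results have limits. The stabilizing transfers may be large and may make payoffs negative. Proposition 2(b) covers only an odd number of prices. Theorem 3 concerns announced schedules and paths common to all sellers, its tolerance depends on the size bound, and it does not say where the market goes after leaving the path. Capped transfers, policies that react to the learning state, and algorithms with memory remain to be studied.

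## References

Banchio, M., G. Mantegazza. 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Berglund, N., B. Gentz. 2006. *Noise-Induced Phenomena in Slow-Fast Dynamical Systems*. Springer, London.

Calvano, E., G. Calzolari, V. Denicolò, S. Pastorello. 2020. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* **110**(10) 3267–3297.

Crauel, H., T. Damm, A. Ilchmann. 2007. Stabilization of linear systems by rotation. *Journal of Differential Equations* **234**(2) 412–438.

Damm, T., H. Faßbender. 2020. Simultaneous hollowisation, joint numerical range, and stabilization by noise. arXiv:1910.08813.

Goll, D., J. Heitzig, W. Barfuss. 2025. Deterministic model of incremental multi-agent Boltzmann Q-learning: Transient cooperation, metastability, and oscillations. arXiv:2501.00160.

Groves, T., J. Ledyard. 1977. Optimal allocation of public goods: A solution to the "free rider" problem. *Econometrica* **45**(4) 783–809.

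Healy, P. J., L. Mathevet. 2012. Designing stable mechanisms for economic environments. *Theoretical Economics* **7**(3) 609–661.

Johnson, J. P., A. Rhodes, M. Wildenbeest. 2023. Platform design when sellers use pricing algorithms. *Econometrica* **91**(5) 1841–1879.

Kato, T. 1995. *Perturbation Theory for Linear Operators*. Springer, Berlin.

Leonardos, S., G. Piliouras. 2022. Exploration-exploitation in multi-agent learning: Catastrophe theory meets game theory. *Artificial Intelligence* **304** 103653.

Nisan, N., E. Zerah. 2026. Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* **18**(2) 698–712.

Toonsi, S. A., J. S. Shamma. 2025. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.

Wang, Z. 2022. Game dynamics structure control by design: An example from experimental economics. arXiv:2203.06088.

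Wang, Z. 2023. Nash equilibrium selection by eigenvalue control. arXiv:2302.09131.

Xie, T., R. Caldentey, M. Haugh. 2026. Speed of intervention in algorithmic markets: Controlling collusion and stability. Working paper.

Zhang, B. H., G. Farina, I. Anagnostides, F. Cacciamani, S. M. McAleer, A. A. Haupt, A. Celli, N. Gatti, V. Conitzer, T. Sandholm. 2024. Steering no-regret learners to a desired equilibrium. *Proceedings of the 25th ACM Conference on Economics and Computation*.

## Appendix A: Proofs

Throughout the appendix, $\chi=(1-\gamma)/K$. The $N\times N$ matrix $\mathsf C=\mathbf 1\mathbf 1^\top-I$ has eigenvalues $N-1$ and $-1$.

**Proof of Lemma 1.** (a) At a fixed point the brackets in (2) vanish, so $r_a-\beta^{-1}\log p_a$ does not depend on $a$. By symmetry and budget balance, each seller's expected transfer is zero, so $p\cdot r=W(p)$. These two facts give $r=r(p)$, and then $Q=q(p)$.

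Conversely, let $\tilde r$ be the expected rewards under $\phi$ against $p$, and put $f=r(p)-\tilde r$. Then $p\cdot f=0$, so $\phi[f]$ adds exactly $f_a$ to the expected reward of price $a$.

(b) Because the brackets vanish, derivatives of the factors $\pi^i_a$ do not contribute. The derivative of $\sigma$ is $\beta(D-pp^\top)$. The Jacobian is therefore $I\otimes A+\mathsf C\otimes B$, and diagonalizing $\mathsf C$ gives the claim. ■

**Proof of Theorem 1.** After shifting and rescaling payoffs, which rescales $\beta$ and $\delta$, we may assume $0\le u\le1$. Let $x_i$ be the average probability with which seller $i$'s rivals charge a price other than 1. Then
$$0\le r^i_1\le1+\delta x_i,\qquad r^i_1-r^i_a\ge\delta-1\quad(a\ge2).$$
Fix a trajectory. It is bounded, so all probabilities along it are bounded away from zero. Below, $o(1)$ denotes quantities that tend to zero as $\delta\to\infty$, uniformly over trajectories.

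*Step 1: price 1 eventually has the highest value.* Drop the seller index, and put $g_a=Q_1-Q_a$ and $Z=\sum_be^{\beta Q_b}$. Since $\pi_ae^{-\beta Q_a}=1/Z$ for every $a$, the continuation value cancels in the following derivative:
$$\frac{d}{dt}\big(e^{-\beta Q_a}-e^{-\beta Q_1}\big)=\frac\beta Z\,(r_1-r_a-g_a).\tag{8}$$
While $g_a\le0$, the right side is bounded below by a positive constant. Hence $g_a>0$ for all sellers and all $a\ge2$ from some time on. After that time $\pi_1\ge1/K$ and $\dot Q_1=\pi_1(r_1-(1-\gamma)Q_1)$, so eventually $Q_1\ge-1$ as well. We restrict attention to these later times.

*Step 2: the gaps become large.* Define $R_a$ by $e^{-\beta R_a}=e^{-\beta Q_a}-e^{-\beta Q_1}$. Then (8) gives
$$R_a=Q_a-\frac1\beta\log(1-e^{-\beta g_a})\ge Q_a,\qquad \dot R_a=-\pi_a\,\frac{r_1-r_a-g_a}{1-e^{-\beta g_a}}.$$
Call a pair $(i,a)$ with $a\ge2$ *active* if $R^i_a>-\delta/2$. Call seller $i$ *high* if $Q^i_1>2/(1-\gamma)$. Let $X$ be the sum of $\pi^i_a$ over active pairs, and let $H$ be the number of high sellers. Using $\pi_a\le e^{-\beta g_a}$, we obtain four bounds for large $\delta$.

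- An inactive pair has $g_a\ge\delta/2-1$, so $\delta\pi_a=o(1)$.
- An active pair with $g_a\le3\delta/4$ has $\dot R_a\le-\delta\pi_a/5$.
- An active pair with $g_a>3\delta/4$ has $\dot R_a\le-\delta\pi_a/5+o(1)$. Its seller is high, because $Q_1=Q_a+g_a\ge\delta/4-o(1)$.
- A high seller has $\dot Q_1\le\pi_1(\delta x_i-1)\le\delta X+o(1)-1/K$.

Consider the Lipschitz function of time
$$\Phi=\sum_{i}\sum_{a\ge2}\Big(R^i_a+\frac\delta2\Big)^++\frac1{10N}\sum_i\Big(Q^i_1-\frac2{1-\gamma}\Big)^+.$$
For large $\delta$ and almost every $t$,
$$\dot\Phi\le-\frac{\delta X}5+H\,o(1)+\frac H{10N}\Big(\delta X-\frac1K\Big)\le-\frac{\delta X}{10}-\frac H{20NK}.$$
The right side is bounded away from zero while $\Phi>0$. Thus $\Phi$ reaches zero in finite time and stays there. The trajectory then remains in the convex set $\mathcal C=\{g^i_a\ge\delta/2-1\text{ for all }i\text{ and }a\ge2\}$.

*Step 3: contraction.* Brouwer's theorem gives a distribution $p$ equal to the softmax of the rewards against $p$, and hence a symmetric fixed point $\mathbf Q^*$. Its gaps are $r_1-r_a\ge\delta-\bar u$. This gives the stated probability bound and places $\mathbf Q^*$ in the interior of $\mathcal C$.

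On $\mathcal C$, the derivative of $\sigma$ is $O(e^{-\beta\delta/2})$ and payoffs are $O(\delta)$. The map $\mathbf Q\mapsto(r^i_a+\gamma\max_bQ^i_b)_{i,a}$ is therefore Lipschitz on $\mathcal C$ in the maximum norm, with constant $\gamma'=\gamma+o(1)<1$. Evaluating (2) at the coordinates that attain the norm shows that the upper right derivative of $\|\mathbf Q-\mathbf Q^*\|_\infty$ is at most
$$-(1-\gamma')\big(\min_{i,a}\pi^i_a\big)\|\mathbf Q-\mathbf Q^*\|_\infty.$$
This yields both Lyapunov stability and convergence. ■

**Proof of Proposition 1.** Relabel prices so that $p^\circ_1$ is maximal, and let $\mathcal M=\{a:p^\circ_a=p^\circ_1\}$. The matrices $D$, $U$, and $B$ are evaluated at $p^\circ$.

*Step 1: the available rules.* Start from the bonus rule that fixes $\mathbf q(p^\circ)$. For a matrix $h$ with $hp^\circ=h^\top p^\circ=0$, add
$$\psi_h(a;\mathbf b)=\sum_jh(a,b_j)-\frac1{N-2}\sum_{j\ne l}h(b_j,b_l).$$
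When we sum over sellers, each ordered pair of sellers appears once in the first term and $N-2$ times in the second. Hence $\psi_h$ is a rule. It leaves expected rewards against $p^\circ$ unchanged and adds $h$ to $U$. It therefore adds $M=\beta DhD$ to $B$, and $M$ can be any matrix with $M\mathbf 1=M^\top\mathbf 1=0$.

Let $\Gamma z=(z_a-z_1)_{a\ge2}$. This map has kernel spanned by $\mathbf 1$ and is a bijection from $\mathbf 1^\perp$ to $\mathbb R^{K-1}$. For any $(K-1)\times(K-1)$ matrix $\Omega$, we can thus choose $h$ so that the new matrix $B$ satisfies $\Gamma B=\Omega\Gamma$. The row vector $\mathbf 1^\top B$ does not depend on this choice. Given $h$, Lemma 1(a) supplies a bonus correction that fixes $\mathbf q(p)$ and vanishes at $p^\circ$. This defines $\phi_p$.

*Step 2: leading-order dynamics.* As $(p,\mathbf z)\to(p^\circ,0)$,
$$\mathbb F^i(\mathbf q(p)+\mathbf z,\phi_p)=D(\gamma\mu_i\mathbf 1-z^i)+B\sum_{j\ne i}z^j+o(|\mathbf z|),\tag{9}$$
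where $\mu_i=\max(q(p)+z^i)-\max q(p)$. Put $g^i=\Gamma z^i$, $m_i=\mathbf 1^\top z^i/K$, and $\nu_i=\mu_i-z^i_1$, with the convention $g^i_1=0$. Near $(p^\circ,0)$, both maxima defining $\mu_i$ are attained in $\mathcal M$. Hence $|\nu_i|\le\max_{a\in\mathcal M}|g^i_a|$.

Let $d=(p_1^\circ-p_a^\circ)_{a\ge2}$ and $\tilde D=\operatorname{diag}(p^\circ_a)_{a\ge2}$. Omit the remainder in (9) for now. Since $z^i_1=m_i-\mathbf 1^\top g^i/K$,
$$\dot g^i=F_i+(1-\gamma)m_i\,d+\Omega\sum_{j\ne i}g^j,\qquad \dot m_i=-\chi m_i+O(|\mathbf g|),\tag{10}$$
where $F_i=-\tilde Dg^i-(\chi\mathbf 1^\top g^i+\gamma\nu_i)\,d$. The constant in $O(|\mathbf g|)$ does not depend on $\Omega$.

*Step 3: a norm in which $F_i$ is dissipative.* Let $G$ be diagonal, with $G_a=1/d_a$ for $a\notin\mathcal M$ and $G_a=\Lambda$ for $a\in\mathcal M\setminus\{1\}$. Put $S_i=(g^i)^\top Gd=\sum_{a\notin\mathcal M}g^i_a$. Because $\chi|\mathcal M|+\gamma\le1$,
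$$(g^i)^\top GF_i\le-\sum_{a\ge2}G_ap^\circ_a(g^i_a)^2-\chi S_i^2+|S_i|\max_{a\in\mathcal M}|g^i_a|\le-c_1|g^i|^2.\tag{11}$$
The last inequality holds for some $c_1>0$ by Young's inequality, once $\Lambda$ is large.

*Step 4: the rotation.* Since $K-1\ge2$, there is $w$ with $w^\top Gd=0$ and $w^\top Gw=1$. For $k\ge1$, set
$$\Omega=k(dw^\top-wd^\top)G.$$
Then $G\Omega$ is skew-symmetric and $\Omega w=kd$. Define $\mathbf y=(1-\gamma)\mathsf C^{-1}\mathbf m$ and $\hat g^i=g^i+y_iw/k$. This change of variables absorbs the term $(1-\gamma)m_id$ in (10):
$$\frac{d\hat g^i}{dt}=F_i+\Omega\sum_{j\ne i}\hat g^j+\frac{\dot y_i}k\,w.$$
By skew-symmetry, $\sum_i\sum_{j\ne i}(\hat g^i)^\top G\Omega\hat g^j=0$. Hence (10) and (11) give, with $C$ independent of $k$,
$$\frac d{dt}\sum_i(\hat g^i)^\top G\hat g^i\le-2c_1|\mathbf g|^2+\frac Ck\big(|\mathbf g|^2+|\mathbf m|^2\big),\qquad\frac d{dt}|\mathbf m|^2\le-\chi|\mathbf m|^2+C|\mathbf g|^2.$$
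Let $V=\sum_i(\hat g^i)^\top G\hat g^i+(c_1/C)|\mathbf m|^2$, a positive definite quadratic form in $\mathbf z$. For large $k$, we have $\dot V\le-2cV$ along (10) for some $c>0$. Fix such a $k$. On a small enough neighborhood of $(p^\circ,0)$, the remainder in (9) contributes at most $cV$, which proves (6). ■

**Proof of Proposition 2.** (a) For $N=2$, a rule is a skew-symmetric matrix, so $U_{aa}=u(a;a)$. Lemma 1 gives $Up=r(p)$. Therefore
$$-\operatorname{Tr}B=\beta\sum_ap_a^2\big(r_a(p)-u(a;a)\big)=\mathcal I(p).$$
Here we used (5) and the identity
$$\sum_ap_a^2\Big(\log p_a-\sum_bp_b\log p_b\Big)=\sum_{a<b}p_ap_b(p_a-p_b)\log\frac{p_a}{p_b}.$$
Also $\operatorname{Tr}A=-\kappa(p)$. A matrix with positive trace has an eigenvalue with positive real part, so (a) follows.

The other two parts use two known facts.

- **(F1)** For real $n\times n$ matrices $X$ and $Y$, there is an orthonormal basis in which all diagonal entries of $X$ equal $\operatorname{Tr}X/n$ and the first $n-2$ diagonal entries of $Y$ equal $\operatorname{Tr}Y/n$. This is Damm and Faßbender (2020, Proposition 5(b)), applied to the trace-free parts.
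- **(F2)** Let $J$ be real, and let $\Omega$ be real and skew-symmetric with simple nonzero eigenvalues. As $k\to\infty$, each invariant plane of $\Omega$ with nonzero eigenvalues and orthonormal basis $w,w'$ contributes two eigenvalues of $J+k\Omega$ whose real parts tend to $\frac12(w^\top Jw+w'^\top Jw')$. The other eigenvalues tend to those of the compression of $J$ to $\ker\Omega$. This is first-order perturbation theory for $\Omega+J/k$ (Kato 1995, Chapter II), as used by Crauel et al. (2007).

(b) Start from the bonus rule that fixes $\mathbf q(p)$. Adding a skew-symmetric matrix $h$ with $hp=0$ preserves the fixed point and adds $\beta DhD$ to $B$. This can be any skew-symmetric matrix that annihilates $\mathbf 1$.

We have $\mathbf 1^\top(A\pm B)\mathbf 1/K=-\chi$. The compressions of $A\pm B$ to $\mathbf 1^\perp$ thus have traces $\chi-\kappa\mp\mathcal I<0$. Apply (F1) to them to obtain a basis $w_1,\dots,w_{K-1}$, and put
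$$\Omega=\sum_{j=1}^{(K-1)/2}j\,\big(w_{2j-1}w_{2j}^\top-w_{2j}w_{2j-1}^\top\big).$$
By (F2), the real parts of the eigenvalues of $A\pm(B+k\Omega)$ tend to $-\chi$ or to $(\chi-\kappa\mp\mathcal I)/(K-1)$. Both matrices are therefore stable for large $k$.

For the equivalence, note that $\max_ap_a>1/K$. Hence $\kappa-\chi>1-\max_ap_a$ for every $\gamma<1$, which gives sufficiency. As $\gamma\to1$, $\kappa\to1-\max_ap_a$, so (a) gives necessity.

(c) In addition to the bonus rule, let seller 2 pay seller 1 the amount $h(a^1,a^2)$, where $hp=h^\top p=0$. This preserves the fixed point and adds
$$\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad M=\beta DhD,$$
to the Jacobian. By (F1), choose an orthonormal basis of $\mathbf 1^\perp$ with $w_j^\top Aw_j=(\chi-\kappa)/(K-1)<0$ for all $j$. Take $M=k\sum_jj\,w_jw_j^\top$. The invariant planes are spanned by $(w_j,0)$ and $(0,w_j)$. The compression of the Jacobian to the kernel is $-\chi I$, because $B\mathbf 1=0$. Now (F2) gives stability for large $k$. ■

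**Proof of Proposition 3 and Remark 1.** Let $\eta=1-p_1\in[1-\gamma,1/4]$, so that $\kappa=1-\gamma+\gamma\eta\le2\eta$.

*The case $N=2$.* Every term of the second sum in (7) is nonnegative. Keeping those with $a=1$, and using $\sum_{a\ge2}p_a^2\le\eta^2$, gives
$$\mathcal I(p)\ge\beta\Big[(1-\eta)^2\big(W(p)-u(1;1)\big)-\eta^2\bar u\Big]+\eta(1-\eta)(1-2\eta)\log\frac{1-\eta}\eta.\tag{12}$$
Since $W(p)-u(1;1)\ge-2\eta\bar u$, the first term is at least $-3\beta\bar u\eta$. Thus $\mathcal I>2\eta\ge\kappa$ once $\eta$ is small in terms of $\beta\bar u$.

Under the hypothesis of Remark 1, $W(p)-u(1;1)\ge\eta(1-\eta)\bar u/8-\eta^2\bar u$. At $\eta=0.05$, the bracket in (12) is then nonnegative and the last term exceeds $0.125$, while $\kappa\le0.1$.

*The case $K=2$.* Consider any rule that fixes $\mathbf q(p)$. Let $s=(-1,1)^\top$, $v=\beta p_1p_2Us$, and $\lambda=v_2-v_1$. Then $B=Dvs^\top$, and direct calculation gives
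$$\det(A+\mu B)=p_1p_2(1-\gamma)(1-\mu\lambda),\qquad\operatorname{Tr}B=2p_1p_2\lambda-(p_1-p_2)\,p\cdot v.\tag{13}$$
If $\lambda>1/(N-1)$, then $A+(N-1)B$ has negative determinant and hence a positive eigenvalue. Suppose instead that $\lambda\le1/(N-1)$.

The derivative of the sellers' total expected reward with respect to one seller's probability of price 2 is $r_2(p)-r_1(p)+(N-1)p^\top Us$. By budget balance, it equals the derivative of total profit, which is at least $-N\bar u$. Using (5),
$$p\cdot v\ge\frac{p_1p_2}{N-1}\Big(\log\frac{p_1}{p_2}-N\beta\bar u\Big).$$
Substituting into (13),
$$\operatorname{Tr}(A-B)\ge-2\eta+\frac{\eta(1-\eta)}{N-1}\Big[(1-2\eta)\Big(\log\frac{1-\eta}\eta-N\beta\bar u\Big)-2\Big].$$
This is positive once $\eta$ is small in terms of $N$ and $\beta\bar u$. ■

**Proof of Theorem 2.** By compactness, $[0,1]$ splits into consecutive intervals $I_1,\dots,I_\ell$ such that $p$ maps the closure of each into one neighborhood from Proposition 1. On $I_l$, use the corresponding rules $\phi(s)=\phi_{p(s)}$ and form $V_l$. Put $\mathbf z_n=\mathbf Q_n-\mathbf q(p(s_n))$.

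Choose levels $v_\ell,\dots,v_1>0$, in that order, so small that three conditions hold on $\{V_l\le3v_l\}$: inequality (6) applies, the policies are within $\rho$ of the path, and, if $l<\ell$, $V_{l+1}\le v_{l+1}$. Choose $\rho_1$ so that $V_1(\mathbf z_0)\le v_1$.

The map $s\mapsto\mathbf q(p(s))$ is Lipschitz. Suppose $s_n\in I_l$ and $v_l\le V_l(\mathbf z_n)\le3v_l$. By (3) and (6), the increment $\Delta=V_l(\mathbf z_{n+1})-V_l(\mathbf z_n)$ satisfies
$$|\Delta|\le C\alpha,\qquad\mathbb E_n\Delta\le\alpha\big(-cv_l+C/T+C\alpha\big)\le-\alpha cv_l/2$$
for $T\ge T_0$ and small $\alpha$, where $\mathbb E_n$ conditions on the past. For a small constant $\theta>0$, it follows that $\mathbb E_ne^{\theta\Delta/\alpha}\le1-\theta cv_l/2+C\theta^2\le1$.

If tracking fails, then during some interval $I_l$ the value $V_l$ starts from a point of $[v_l,2v_l]$ and leaves $[v_l,3v_l]$ through the top. Optional stopping for $e^{\theta V_l/\alpha}$ bounds the probability of such an excursion from a given starting period by $e^{-\theta v_l/\alpha}$. Take the constant $c$ in the theorem to be $\theta\min_lv_l/3$. A union bound over at most $1+e^{c/\alpha}/\alpha$ starting periods completes the proof. ■

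**Proof of Corollary 1.** Fix $\delta$ as in Theorem 1. By Lemma 1, the fixed point is $\mathbf q(p^\delta)$ for some $p^\delta\in\mathcal P$. Apply Theorem 2 to the segment from $p^\delta$ to $p$, obtaining $\rho_1$ and $T_0$.

A globally asymptotically stable point attracts compact sets uniformly. Hence, after a fixed time under $\phi^\delta$, every fluid trajectory from the given set is within $\rho_1/2$ of $\mathbf q(p^\delta)$. By (4), the algorithm is then within $\rho_1$ with probability $1-O(\sqrt\alpha)$. Continue with the schedule of Theorem 2 over horizon $T_0$. ■

The proof of Theorem 3 rests on the following estimate. It does not require the rules in use to have a fixed point nearby.

**Lemma 2 (Escape)** *Let $p^\circ$ be forbidden, $\mathbf Q^\circ=\mathbf q(p^\circ)$, and $L>0$. There are $\rho_1,\mathcal V_0,C_1>0$ and $\theta<1$ such that, for small $\alpha$, every initial state, and every schedule of size at most $L$ and variation at most $\mathcal V_0$,*
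$$\mathbb P\big(|\mathbf Q_n-\mathbf Q^\circ|\le\rho_1\text{ whenever }\alpha n\le C_1\log(1/\alpha)\big)\le\theta.$$

**Proof.** The rules of size at most $L$ form a compact set. By the Lebesgue number lemma, it suffices to treat schedules that stay in a sufficiently small neighborhood of a given rule $\phi^\circ$.

Suppose first that $\mathbb F^\circ=\mathbb F(\mathbf Q^\circ,\phi^\circ)\ne0$. Then $\mathbb F^\circ\cdot\mathbb F\ge|\mathbb F^\circ|^2/2$ nearby. Optional stopping in (3) shows that the expected exit time from a small ball is $O(1/\alpha)$ periods, and Markov's inequality gives the claim.

Suppose now that $\mathbb F^\circ=0$. The Jacobian $J$ then has an eigenvalue with positive real part. Choose $\lambda>0$ smaller than that real part and different from the real part of every eigenvalue.

*Step 1: a Chetaev function.* Split $\mathbf z=\mathbf z_u+\mathbf z_s$ along the unstable and stable subspaces of $J-\lambda I$. The Lyapunov equations give positive definite forms $V_u$ and $V_s$ on these subspaces whose derivatives along $J-\lambda I$ are $|\mathbf z_u|^2$ and $-|\mathbf z_s|^2$. For $\epsilon\in(0,1]$, the form $V(\mathbf z)=V_u(\mathbf z_u)-\epsilon V_s(\mathbf z_s)$ satisfies
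$$\nabla V(\mathbf z)\cdot J\mathbf z\ge2\lambda V(\mathbf z)+\tfrac\epsilon2|\mathbf z|^2.$$

*Step 2: two independent copies.* Run independent copies $\mathbf Q_n$ and $\mathbf Q'_n$ from the same state under the same schedule, and put $\mathbf z_n=\mathbf Q_n-\mathbf Q'_n$. Near $\mathbf Q^\circ$, the noise covariances are bounded and uniformly positive definite. Since the unstable subspace is nontrivial, we can fix $\epsilon$ so that $\mathbb E_nV(\xi_{n+1}-\xi'_{n+1})\ge2c_0$ for some $c_0>0$.

The drift is $C^1$ near $\mathbf Q^\circ$, because $p^\circ$ has a unique mode. By shrinking $\rho_1$ and the neighborhood of $\phi^\circ$, we can make the difference of the two drifts equal to $J\mathbf z_n$ up to an arbitrarily small multiple of $|\mathbf z_n|$.

Let $v_n=V(\mathbf z_n)/\alpha$, $w_n=|\mathbf z_n|^2/\alpha$, $\Delta=v_{n+1}-v_n$, and $\ell=c_0/(2\lambda)$. While both copies are in the ball, and for small $\alpha$,
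$$\mathbb E_n\Delta\ge\alpha\Big[2\lambda(v_n+\ell)+\frac\epsilon4w_n+c_0\Big],\qquad|\Delta|\le C,\qquad\mathbb E_n\Delta^2\le C\alpha(w_n+\alpha).\tag{14}$$

*Step 3: a supermartingale.* Let $\tau$ be the first period in which a copy is outside the ball or $v_n<-\ell$. Take a large constant $R>\ell+2C$. For $n<\tau$, put $x=R+v_n$. Then
$$\frac1{x+\Delta}\le\frac1x-\frac\Delta{x^2}+\frac{2\Delta^2}{x^3}.$$
For $R$ large enough, (14) therefore gives
$$\mathbb E_n\frac1{x+\Delta}\le\frac1x-\frac\alpha{x^2}\Big[2\lambda(v_n+\ell)+\frac{c_0}2\Big]\le\frac{1-\omega\alpha}x,\qquad\omega=\min\Big\{2\lambda,\frac{c_0}{2(R-\ell)}\Big\}.$$
Hence $Y_n=(1-\omega\alpha)^{-(n\wedge\tau)}/(R+v_{n\wedge\tau})$ is a positive supermartingale with $Y_0=1/R$.

Set $C_1=2/\omega$ and $n=\lfloor C_1\alpha^{-1}\log(1/\alpha)\rfloor$. Suppose both copies stay in the ball through period $n$. If $\tau\le n$, then $v_\tau<-\ell$, so $Y_n\ge1/(R-\ell)$. If $\tau>n$, then $v_n\le C/\alpha$, so $Y_n\ge\alpha^{-2}/(2R+2C/\alpha)$, which also exceeds $1/(R-\ell)$ for small $\alpha$.

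By Markov's inequality, both copies stay with probability at most $1-\ell/R$. By independence, one copy stays with probability at most $\theta=\sqrt{1-\ell/R}$. ■

**Proof of Theorem 3.** Let $p^\circ$ be a forbidden point of the path, and take the constants of Lemma 2. Let $\mathcal S$ be the set of states in the invariant cube at which all policies are within $2\rho$ of $p^\circ$.

*Step 1: from policies to Q-values.* Put $m^i=\mathbf 1^\top(Q^i-q(p^\circ))/K$. On $\mathcal S$, and for small $\rho$, we have $Q^i-q(p^\circ)=m^i\mathbf 1+O(\rho)$. Budget balance gives $\pi^i\cdot r^i=W(p^\circ)+O(\rho)$ for every rule of size at most $L$. By (5), $W(p^\circ)+\gamma\max q(p^\circ)=p^\circ\cdot q(p^\circ)$. Hence, on $\mathcal S$,
$$\frac1K\sum_a\mathbb F^i_a=-\chi m^i+O(\rho).$$
Consider a window of $\lceil3C_1\alpha^{-1}\log(1/\alpha)\rceil$ periods, numbered from zero. As long as the state remains in $\mathcal S$, summation by parts in (3) gives
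$$|\mathbf Q_n-\mathbf Q^\circ|\le Ce^{-\chi\alpha n}+C\rho+C\max_{k\le n}\Big|\alpha\sum_{j=1}^k\xi_j\Big|.$$
Fix $\rho$ with $C\rho\le\rho_1/2$. By Doob's inequality, the last term, maximized over the window, has second moment $O(\alpha\log(1/\alpha))$. So, outside an event of probability $o(1)$ as $\alpha\to0$, a trajectory that remains in $\mathcal S$ throughout the window is within $\rho_1$ of $\mathbf Q^\circ$ throughout its second half.

Suppose the variation of the schedule during the window is at most $\mathcal V_0$. Applying Lemma 2 at the midpoint shows that the conditional probability of remaining in $\mathcal S$ throughout the window is at most $\theta'=(1+\theta)/2<1$, whatever the past.

*Step 2: counting windows.* There is an interval of $s$, of positive length, on which $|p(s)-p^\circ|\le\rho$. A market that follows the path is in $\mathcal S$ during all the corresponding periods. These periods contain at least $cT/\log(1/\alpha)-2$ consecutive windows. At most $\mathcal V/\mathcal V_0$ of them have variation above $\mathcal V_0$. Multiplying the conditional bounds for the others, the probability of following the path is at most
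$$(\theta')^{\,cT/\log(1/\alpha)-2-\mathcal V/\mathcal V_0}.$$
This is the stated bound after renaming constants. ■

**Proof of Proposition 4.** Write $q(p(s))=\beta^{-1}\log p(s)+\ell^*(s)\mathbf 1$, where $\ell^*$ is Lipschitz. We construct an exact symmetric fluid solution of the form
$$Q(t)=\beta^{-1}\log p(t/T)+\ell(t)\mathbf 1.$$
Let $u_a(p)$ be the expected profit of price $a$ against $p$. With $p=p(t/T)$, define
$$f_a(t)=\dot Q_a/p_a-u_a(p)-\gamma\max_bQ_b+Q_a.$$
Then $Q(t)$ solves (2) under $\phi[f(t)]$, provided $p\cdot f(t)=0$. By (5), this condition is the linear equation
$$\dot\ell=-\chi\big(\ell-\ell^*(t/T)\big)-\frac1{\beta KT}\sum_a\frac{p_a'(t/T)}{p_a(t/T)}.$$
Solve it with $\ell(0)=\ell^*(0)$. Uniformly over $T\ge1$, we have $\ell(t)-\ell^*(t/T)=O(1/T)$, and both $\ell$ and $\dot\ell$ are Lipschitz with constant $O(1/T)$. Hence $f$ is bounded and Lipschitz with constant $O(1/T)$. The schedule $\phi_n=\phi[f(\min\{\alpha n,T\})]$ therefore has bounded size and variation.

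By (4), the expected maximal distance between the algorithm and this solution is at most $Ce^{CT}\alpha^{1/3}$. If $T\le c\log(1/\alpha)$ with $c$ small, this is at most $C\alpha^{1/4}$. Since $\sigma$ is Lipschitz and $\sigma(Q(t))=p(t/T)$, Markov's inequality completes the proof. ■
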